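# Clipped Optimism for Region Selection driven by Curiosity: Bounded Regret and the Exact Minimax Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the regret achievable in the curiosity-driven allocation problem of Maillard [2012]. A learner distributes samples among $K$ cells of a continuous space, and the loss of a cell combines its largest variance with a penalty on the range of its variance. When the penalty is active, the known regret bound is at least of order $\sqrt T$, and it is linear as soon as two cells have different penalties. We give an algorithm, Clipped Optimism for REgion selection driven by Curiosity (CORE.C), whose regret stays bounded on every instance, under weaker assumptions. For Lipschitz variances at most $A$ with near-optimality dimension $d$, we prove that the minimax regret is
$$\frac{d+1}{d+2}\,(K-1)\,A\,\ln T+O(1),$$
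and that CORE.C attains it. Finally, we show that a Dini condition on the variance is the exact smoothness threshold for bounded regret.

## 1 Introduction

We study a sampling problem that Maillard [2012] extracted from work on intrinsically motivated learning (see Baranes and Oudeyer [2009]). The learner is given a partition of a space and should favour the cells where an unknown process is very noisy, or where its noise level is very uneven.

When the cells are single points, this is active learning in multi-armed bandits (Antos et al. [2010], Carpentier et al. [2011]). Upper and lower bounds for the last round of that problem are now available (Aznag et al. [2025, 2026]), but the curiosity penalty vanishes there. Carpentier and Maillard [2012] treat continuous cells with a different loss. For the penalized problem, the best guarantee we know of is Theorem 1 of Maillard [2012], for the algorithm HORSE.C, and we know of no lower bound.

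**Motivation.** The bound for HORSE.C pays, at every round, the error with which the penalties are estimated. This error is at least of order $t^{-1/2}$, while the part of the loss that an allocation can influence is of order $1/t$. In fact, sampling the cells in turn already has logarithmic regret (Section 2). It thus remains to know whether learning can remove this logarithm, and how much of it is unavoidable in the worst case.

**Contribution.** We answer both questions.

- The regret of CORE.C is bounded in $T$ on every instance. A cell with largest variance $a_k$, whose penalty is $\Delta_k>0$ below the largest penalty, contributes at most about $(d+1)a_k\ln(1/\Delta_k)$ (Theorem 1).
- The worst-case regret of CORE.C is matched by a lower bound, up to an additive term that does not depend on $T$ (Theorem 2).
- A variant that knows nothing about smoothness has bounded regret whenever the oscillations of the variance are summable over scales. No algorithm can guarantee this under a non-summable bound on the oscillations (Theorem 3).

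The main algorithmic idea is to clip every optimistic penalty at the largest pessimistic one. We then compare the learner with the optimal allocation at equal sample counts, instead of at equal times.

Several tools are borrowed. Optimistic allocation and tree search for extreme variances come from Carpentier et al. [2011], Bubeck et al. [2011] and Maillard [2012], and forced sampling appears in Antos et al. [2010]. Our estimator is a certified optimizer in the sense of de Montbrun and Gerchinovitz [2024]. It uses median elimination to find a reference arm, as do Karnin et al. [2013] and Jamieson et al. [2013]. Lemma 1 is a form of the classical optimality of greedy allocation (Ibaraki and Katoh [1988]), and comparisons by sample counts are used for rotting bandits (Seznec et al. [2019]). Hiding a bump, or nested bumps, is a standard device in lower bounds (Kleinberg [2004], Kleinberg et al. [2008]).

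**Outline.** Sections 2 and 3 give the setting and the assumptions. Section 4 describes CORE.C, and Section 5 states the results. All proofs are in the appendix.

## 2 Setting: Region allocation and penalty gaps

Sampling at a point $x\in\mathcal X$ returns a fresh draw $Y\sim\nu(x)$ with values in $[0,1]^m$. Let $\rho(x)$ be the trace of the covariance matrix of $\nu(x)$. We put $V=m/2$, so that $0\le\rho\le V$.

**Goal.** A partition $R_1,\dots,R_K$ of $\mathcal X$, with $K\ge2$, and a weight $\lambda\ge0$ are given. Writing $|R_k|$ for the volume of a cell, define
$$a_k=\sup_{R_k}\rho,\qquad a_k^-=\inf_{R_k}\rho,\qquad b_k=\lambda|R_k|(a_k-a_k^-).$$
The loss of an allocation $N\in\mathbb N^K$ is
$$L(N)=\max_k\Big\{\frac{a_k}{N_k}+b_k\Big\},$$
and it is infinite if some $N_k$ is zero.

**Regret.** Let $N_k(t)$ be the number of the first $t$ samples that lie in $R_k$, and let $L_t^*$ be the smallest loss of an allocation of $t$ samples. As in Maillard [2012], the regret is
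$$\mathfrak R_T=\sum_{t=K}^T\big(L(N(t))-L_t^*\big).$$
Each term of this sum is nonnegative.

**Gaps.** Put $b^*=\max_kb_k$, $\Delta_k=b^*-b_k$ and $w=\lambda\max_k|R_k|$. Since some gap is zero,
$$L(N)-b^*=\max_kf_k(N_k),\qquad\text{where }f_k(u)=\Big(\frac{a_k}{u}-\Delta_k\Big)_+.\tag{1}$$

**Example 1 (Sampling in turn).** If $\rho\le A$, round-robin sampling satisfies $L(N(t))-b^*\le A/\lfloor t/K\rfloor$. Hence its regret is at most $KA(1+\ln(T/K))$. If some gap is positive, its regret is indeed of order $\ln T$, because a fixed fraction of the samples goes to a cell that needs only finitely many.

## 3 Assumptions

**Sampling and hierarchy.** The learner may sample anywhere. Each cell is the root of a known infinite binary tree of nonempty measurable sets, in which the two children of a node partition it. Depth is counted from the cell. Each node $v$ has a fixed representative $x_v\in v$. Let $o_h(\rho)$ be the largest value of $\sup_v\rho-\inf_v\rho$ over the nodes $v$ of depth $h$.

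**Smoothness (S).** For known $c>0$ and $\gamma\in(0,1)$, we have $o_h(\rho)\le\varepsilon_h:=c\gamma^h$ for all $h\ge0$.

**Near-optimality dimension (D).** There are $C\ge1$ and $d\ge0$, unknown to the learner, with the following property. For all $k$ and $h$, each of the sets
$$\{x\in R_k:\rho(x)\ge a_k-4\varepsilon_h\},\qquad\{x\in R_k:\rho(x)\le a_k^-+4\varepsilon_h\}$$
meets at most $C\gamma^{-dh}$ nodes of depth $h$.

Assumption (S) follows from the Lipschitz and decay assumptions of Maillard [2012]. Up to the value of $C$, assumption (D) follows from the node count through which the dimension $d_\rho$ enters that analysis (Lemma 9 there; see also Grill et al. [2015]). It always holds with $C=1$ and $d=\ln2/\ln(1/\gamma)$. We do not need the other assumptions of that paper, namely a Lipschitz mean, a diagonal covariance, and a sub-Gaussian bound in terms of that covariance.

Throughout, $\alpha=1/(d+2)$. The letter $\kappa$ denotes a constant that may change from line to line and depends only on $m,c,\gamma,C,d$.

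## 4 Allocation algorithm

### 4.1 Confidence intervals for the extreme variances

An *observation* of a node $v$ is $Z=\|Y-Y'\|^2/2$, where $Y,Y'$ are two samples at $x_v$. This classical statistic lies in $[0,V]$ and has expectation $\rho(x_v)$, whatever the mean of $Y$.

We use the following published result, rescaled to $[0,V]$.

**Median elimination** (Even-Dar et al. [2006]). *Given $M$ arms with values in $[0,V]$, an accuracy $\epsilon>0$ and $\eta\in(0,1/4]$, this procedure makes at most $c_0M(1+V^2/\epsilon^2)\ln(1/\eta)$ pulls, where $c_0$ is absolute. With probability at least $1-\eta$, it returns an arm whose mean is within $\epsilon$ of the largest.*

The procedure $\mathrm{Search}(n,\eta)$ estimates $a_k$ from at most $n$ samples. It starts from $S_0=\{R_k\}$ and considers the levels $h=0,1,\dots$ in order. Put
$$\chi_h=|S_h|\gamma^{-2h},\qquad\eta_h=\frac{\eta\chi_h}{4n},$$
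and call $\kappa_1\chi_h\ln(1/\eta_h)$ the *price* of level $h$. The procedure stops if $\chi_h>n$, or if the prices of levels $0,\dots,h$ add up to more than $n$. Otherwise it runs level $h$:

1. Apply median elimination to $S_h$ with parameters $(\varepsilon_h/4,\eta_h)$, obtaining a node $\hat v_h$.
2. For every $v\in S_h$, compute the mean $\hat\rho(v)$ of $\lceil8V^2\varepsilon_h^{-2}\ln(8/\eta_h)\rceil$ fresh observations. Put $z_h=\hat\rho(\hat v_h)$.
3. Keep the nodes with $\hat\rho(v)\ge z_h-3\varepsilon_h/2$, and let $S_{h+1}$ be the set of their children.

The constant $\kappa_1=\kappa_1(m,c)\ge1$ is chosen so that a level never uses more samples than its price. The output is $[z_h-\varepsilon_h/4,\ z_h+3\varepsilon_h/2]\cap[0,V]$ for the last level run, or $[0,V]$ if no level is run. Replacing $Z$ by $V-Z$ and reflecting the output gives an interval for $a_k^-$.

**Proposition 1.** *Assume (S) and (D), and let $n>0$ and $\eta\in(0,1]$. With probability at least $1-\eta$, the output of $\mathrm{Search}(n,\eta)$ contains its target and has length at most $\kappa(\ln(4/\eta)/n)^\alpha$.*

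This length contains no factor $\ln n$, which is needed for the constant remainder in the minimax bound.

### 4.2 Clipped Optimism for REgion selection driven by Curiosity (CORE.C)

The algorithm has a confidence parameter $\delta\in(0,1]$ and an integer parameter $J\ge0$. The latter marks a time scale at which more samples go to estimation, and one takes $J=0$ if the horizon is unknown. Define
$$q(u)=1+\min\{|u|,|u-J|\},\qquad q_j=q(j),\qquad s_j=\lceil2^j/q_j^2\rceil.$$
For every $J$ we have $\sum_{j\ge0}q_j^{-2}\le\pi^2/2-1<4$.

**Algorithm 1 (CORE.C).** Sample each cell once. Then run the following two phases in each epoch $j=0,1,\dots$

1. *Estimation.* In every cell, run $\mathrm{Search}\big(s_j/2,\ \delta/(8Kq_j^4)\big)$ for $a_k$ and for $a_k^-$. Add arbitrary samples so that the cell receives exactly $s_j$. From the resulting intervals $[\underline a_k,\overline a_k]$ and $[\underline a_k^-,\overline a_k^-]$, form
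$$\overline b_k=\lambda|R_k|(\overline a_k-\underline a_k^-),\qquad\underline b_k=\lambda|R_k|(\underline a_k-\overline a_k^-).$$
2. *Allocation.* For $K2^j$ rounds, sample at any point of a cell that maximizes
$$\frac{\overline a_k}{N_k(t)}+\min\Big\{\overline b_k,\ \max_l\underline b_l\Big\}.\tag{2}$$

Without the minimum, (2) would be an index of the HORSE.C type. With it, all cells that might have the largest penalty are assigned the same penalty, and the terms $\overline a_k/N_k(t)$ alone decide between them.

## 5 Performance analysis of the CORE.C algorithm

Write $\ell=\ln(8K/\delta)$, and note that $\ln\ell\ge1$.

**Theorem 1 (Regret bound for CORE.C).** *Assume (S) and (D). There is a random variable $W\ge0$, with $\mathbb P(W>0)\le\delta$ and $\mathbb EW\le3KV\delta$, such that the following bounds hold simultaneously for all $T\ge K$.*

*(i) With $n_k=\min\{T/K,(w/\Delta_k)^{d+2}\}$,*
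$$\mathfrak R_T\le\sum_{k:\Delta_k>0}\Big[a_k\ln(1+K\Delta_kn_k)+\kappa\ln q(\log_2n_k)\Big]+\kappa K\ln\ell+W.$$

*(ii) Suppose that $\rho\le A$ and that every positive gap is at least $gw$, where $g\ge0$. Put $n=\min\{T/K,g^{-(d+2)}\}$, which is $T/K$ if $g=0$. Then*
$$\mathfrak R_T\le(K-1)A\ln\Big(1+w\,n^{\frac{d+1}{d+2}}\Big)+\kappa K\ln\big(\ell\,q(\log_2n)\big)+W.$$

The proof is in Appendix B. We first bound the cumulative optimal loss from below by the losses of the cells that the learner selects. Because of clipping, selecting a cell for which $\Delta_k=0$ then costs only a summable estimation error. Selecting another cell, when it has $u$ samples, costs an additional $\min\{a_k/u,\Delta_k\}$. These costs add up to the logarithm of a usual bandit regret.

Taking $J=0$ in (i), and using $\Delta_k\le wV$, gives a bound free of $T$.

**Corollary 1 (Bounded regret).** *With $J=0$, both in expectation and with probability at least $1-\delta$,*
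$$\sup_T\mathfrak R_T\le\sum_{k:\Delta_k>0}\Big[a_k\ln\Big(1+Kw\big(\tfrac w{\Delta_k}\big)^{d+1}\Big)+\kappa\ln\ln\Big(16+\tfrac w{\Delta_k}\Big)\Big]+\kappa K\ln\ln\frac{8K}\delta.$$

For $\lambda=0$ the sum is empty, and the bound does not depend on the smallest variance.

**Comparison with HORSE.C.** In our notation, the bound of Maillard [2012] is at least
$$\sum_{t=K}^T\max_k\Big(\frac1{N_k^*(t)}+2\lambda|R_k|\Big)B_{k,t}\big(N_k^*(t)\big).$$
Here $N^*(t)$ is an optimal allocation, and the confidence width $B_{k,t}(u)$ is at least a constant times $u^{-1/2}$. For $\lambda>0$, this expression is $\Omega(\sqrt T)$ on every instance.

If some $\Delta_k$ is positive, it is even $\Omega(T)$, because $N_k^*(t)\le\lceil a_k/\Delta_k\rceil+K$. Indeed, the maximum in (1) is then positive. With more samples than this in cell $k$, moving one to each other cell would strictly decrease that maximum.

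**The minimax regret.** Let $\mathcal X=[0,K)\times[0,1)^{D-1}$, divided into $K$ unit cubes, so that $w=\lambda$. Let the trees halve the coordinates cyclically. A function that is 1-Lipschitz for the sup norm then satisfies (S) with $c=2$ and $\gamma=2^{-1/D}$.

Let $\mathcal M$ be the class of processes whose $\rho$ is 1-Lipschitz, is at most $A$, satisfies (D) with $(C,d)$, and has all positive gaps at least $g\lambda$. For $d=D$ and $g=0$, the last two conditions are void.

**Theorem 2 (Lower bound).** *Let $d\in[0,D]$, $A\in(0,m/4)$ and $r_0=\min\{1/16,A/8\}$. There is $C_0=C_0(D,d,r_0)$ such that the following holds for all $C\ge C_0$, $g\in[0,r_0]$, $\lambda\ge0$ and $T\ge K\ge2$. With $n=\min\{T/K,g^{-(d+2)}\}$, every algorithm, even one that knows $T$ and $\mathcal M$, satisfies*
$$\sup_{\nu\in\mathcal M}\mathbb E\,\mathfrak R_T\ge(K-1)A\ln\Big(1+\lambda n^{\frac{d+1}{d+2}}\Big)-\kappa'K\ln(2+\lambda),$$
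*where $\kappa'$ depends only on $m,D,d,A$.*

The processes used in the proof satisfy all the distributional assumptions of Maillard [2012], so those assumptions do not make the problem easier. Theorem 1(ii) with $\delta=1$ and $J=\lfloor\log_2n\rfloor$ gives the matching upper bound.

**Corollary 2 (Exact minimax regret).** *In the setting of Theorem 2, uniformly in $K,T,\lambda$ and $g$,*
$$\inf_{\rm algorithms}\ \sup_{\nu\in\mathcal M}\mathbb E\,\mathfrak R_T=(K-1)A\ln\Big(1+\lambda n^{\frac{d+1}{d+2}}\Big)+O\big(K\ln\ln(8K)+K\ln(2+\lambda)\big).$$
*In particular, for fixed $K$ and $\lambda>0$, the minimax regret is*
$$\frac{d+1}{d+2}(K-1)A\ln T+O(1)\qquad\text{if }g=0,$$
*and it is $(d+1)(K-1)A\ln(1/g)+O(1)$ if $g>0$ and $T\ge Kg^{-(d+2)}$.*

With $J=0$, CORE.C attains the same leading constant without knowing $T$, $d$ or $A$, and the remainder becomes $O(\ln\ln T)$.

**Minimal smoothness.** Our last result drops both (S) and (D).

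**Theorem 3 (Dini threshold).**

*(a) There is an algorithm, given only the partition, the trees and $\lambda$, such that $\mathbb E\sup_T\mathfrak R_T<\infty$ whenever $\sum_ho_h(\rho)<\infty$.*

*(b) Consider two cells of equal volume, any trees, and any $\lambda\ge0$. Let $(\zeta_h)$ be positive and nonincreasing, with $\sum_h\zeta_h=\infty$. For every algorithm, there is a process with $o_h(\rho)\le\zeta_h$ for all $h$ on which $\mathfrak R_T\to\infty$ with probability at least $1/8$.*

## 6 Discussion

On a fixed partition, the cost of learning the curiosity penalty is finite for each instance. In the worst case it comes from a window of time. The optimal allocation reacts to a gap $\Delta$ after about $1/\Delta$ rounds, whereas a learner may need $\Delta^{-(d+2)}$ rounds to detect it. In between, the learner loses about $(K-1)A/t$ per round. The constant $(d+1)/(d+2)$ is the largest share of $\ln T$ that this window can occupy.

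Some questions remain. The remainder in Corollary 2 is determined only up to a factor $\ln\ln K$, even for bounded $\lambda$. We do not claim that Theorem 1(i) is optimal for every profile of unequal gaps. The exact constant requires a known smoothness bound, although bounded regret does not. Finally, learning the partition and removing the generative model, both raised by Maillard [2012], are not addressed here. On the last point, note that CORE.C needs to choose points inside cells only in its estimation phases, which are a vanishing fraction of the rounds.

## A Technical details: Proof of Proposition 1

By symmetry, we only treat $a=a_k$. Fix a path $(v_h^*)_{h\ge0}$ of nodes on each of which the supremum of $\rho$ equals $a$.

**Step 1. A good event.** Call $v\in S_h$ *accurate* if $|\hat\rho(v)-\rho(x_v)|\le\varepsilon_h/4$. By Hoeffding's inequality, a node is inaccurate with probability at most $\eta_h/4$, given everything that precedes step 2 of the level. Say that level $h$ *succeeds* if:

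- median elimination returns an $\varepsilon_h/4$-optimal node;
- $\hat v_h$ is accurate, and so is $v_h^*$ if it belongs to $S_h$;
- at most $|S_h|/4$ nodes are inaccurate.

These conditions fail with conditional probabilities at most $\eta_h$, $\eta_h/2$ and $\eta_h$, the last by Markov's inequality. Both $\eta_h$ and the decision to run level $h$ are determined by the earlier levels. The price of a level that is run is at least $\chi_h$, so $\sum\chi_h\le n$ over these levels. Hence some level fails with probability at most $\mathbb E\sum4\eta_h\le\eta$. From now on we assume that none fails.

**Step 2. Coverage.** Suppose that $v_h^*\in S_h$, which is true for $h=0$. By (S), $\rho(x_{v_h^*})\ge a-\varepsilon_h$. Therefore
$$a-\tfrac32\varepsilon_h\le z_h\le a+\tfrac14\varepsilon_h,\qquad\hat\rho(v_h^*)\ge a-\tfrac54\varepsilon_h\ge z_h-\tfrac32\varepsilon_h.$$
So the interval of level $h$ contains $a$, and $v_{h+1}^*\in S_{h+1}$.

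**Step 3. Number of nodes.** An accurate node that is kept satisfies $\rho(x_v)\ge z_h-\frac74\varepsilon_h\ge a-4\varepsilon_h$. By (D),
$$|S_{h+1}|\le2C\gamma^{-dh}+|S_h|/2.$$
By induction $|S_h|\le4C\gamma^{-dh}$, that is, $\chi_h\le\bar\chi_h:=4C\gamma^{-(d+2)h}$.

**Step 4. Depth reached.** Put $\Lambda=\ln(4/\eta)\ge1$ and $\theta=((1-\gamma)/(2\kappa_1))^2$. Let $H$ be the first level that is not run, and suppose that $\bar\chi_H\le\theta n/\Lambda$. Then $\chi_H\le n$. Since $\ln y\le\sqrt y$ and $\bar\chi_h\le\gamma^{2(H-h)}\bar\chi_H$, the prices of levels $0,\dots,H$ add up to at most
$$\kappa_1\sum_{h\le H}\Big(\Lambda\bar\chi_h+\sqrt{n\bar\chi_h}\Big)\le\frac{\kappa_1(\theta+\sqrt\theta)\,n}{1-\gamma}\le n.$$
Level $H$ would then be run, which is a contradiction. Hence $\bar\chi_H>\theta n/\Lambda$, which gives $\gamma^H\le\kappa(\Lambda/n)^\alpha$. The output has length at most $\frac74c\gamma^{H-1}$ if $H\ge1$, and $V$ if $H=0$. In both cases this is at most $\kappa\gamma^H$. □

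## B Main regret bound

### B.1 Comparison at equal sample counts

**Lemma 1.** *For any $p$ distinct pairs $(k_i,u_i)$, where the $u_i$ are positive integers,*
$$\sum_{i=1}^pf_{k_i}(u_i)\le\sum_{t=K}^{K+p-1}(L_t^*-b^*).$$

**Proof.** Order the pairs so that $f_{k_i}(u_i)$ is nonincreasing in $i$. Let $N$ be an allocation of $K+i-1$ samples with all $N_k\ge1$. Exactly $i-1$ pairs $(k,u)$ satisfy $1\le u<N_k$. So one of our first $i$ pairs, say $(k,u)$, has $u\ge N_k$. By (1),
$$L(N)-b^*\ge f_k(N_k)\ge f_k(u)\ge f_{k_i}(u_i).$$
Minimize over $N$ and sum over $i$. □

In *round* $t\ge K$, the learner is in state $N(t)$ and draws sample $t+1$ from a cell $k_t$. Put
$$u_t=N_{k_t}(t),\qquad e_t=L(N(t))-b^*,\qquad r_t=e_t-f_{k_t}(u_t).$$
By (1), $0\le r_t\le e_t\le V/\min_kN_k(t)$, and $e_t$ is nonincreasing. The pairs $(k_t,u_t)$ are distinct, so Lemma 1 gives
$$\mathfrak R_T\le\sum_{t=K}^Tr_t.\tag{3}$$
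The *cost* of a set of rounds is the sum of $r_t$ over it. Estimation phase $0$ has $K$ rounds and costs at most $KV$. The next lemma uses only the schedule of Algorithm 1.

**Lemma 2.**

*(a) Allocation phase $j$ and estimation phase $j+1$ together cost at most $3KVq_j^2$.*

*(b) Consider the epochs $j$ in which $e_t\le2V/u_t$ throughout the allocation phase. The estimation phases that directly follow them cost at most $20KV$ in total.*

*(c) If $(y_j)$ is nonnegative, nonincreasing and summable, then $\sum_jy_j\sum_{t\text{ in epoch }j}1/u_t\le3K\sum_jy_j$.*

**Proof.** (a) The two phases have at most $3K2^j$ rounds. During them, every count is at least $s_j\ge2^j/q_j^2$.

(b) Some cell is selected at least $2^j$ times in allocation phase $j$. At its last selection $u_t\ge2^j$, so $e_t\le2V2^{-j}$ from then on. The next estimation phase thus costs at most
$$2V2^{-j}Ks_{j+1}\le2KV(2q_{j+1}^{-2}+2^{-j}).$$
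These bounds sum to at most $20KV$.

(c) At the end of epoch $j$, fewer than $K2^{j+2}$ samples have been drawn. Let $P_j$ be the sum of $1/u_t$ up to that time. By concavity, $P_j\le\sum_k(1+\ln N_k)\le K(j+3)$. Summation by parts bounds the quantity of interest by $K\sum_j(y_j-y_{j+1})(j+3)\le3K\sum_jy_j$. □

### B.2 Proof of Theorem 1

**Step 1. Good and bad epochs.** We have $\ln(32Kq_j^4/\delta)\le4\ell q_j$ and $s_j\ge2^j/q_j^2$. So the length in Proposition 1, for the searches of epoch $j$, is at most
$$\omega_j:=\kappa_2\big(\ell q_j^32^{-j}\big)^\alpha$$
for a constant $\kappa_2$. Call epoch $j$ *good* if its $2K$ intervals contain their targets and have length at most $\omega_j$. It is bad with probability at most $\delta/(4q_j^4)$. Define
$$W=3KV\sum_jq_j^2\,\mathbb I\{\text{epoch }j\text{ is bad}\}.$$
Then $\mathbb P(W>0)\le\delta$ and $\mathbb EW\le3KV\delta$. By Lemma 2(a), $W$ covers the allocation phases of bad epochs and the estimation phases that follow them.

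**Step 2. Effect of clipping.** Consider an allocation round $t$ of a good epoch $j$, and put $\underline\Delta_k=(\max_l\underline b_l-\overline b_k)_+$. We have $b_k-2w\omega_j\le\underline b_k\le b_k\le\overline b_k\le b_k+2w\omega_j$, so
$$\Delta_k-4w\omega_j\le\underline\Delta_k\le\Delta_k.\tag{4}$$
Up to a term that does not depend on $k$, the index (2) equals $\overline a_k/N_k(t)-\underline\Delta_k$. This is at least $a_k/N_k(t)-\Delta_k$. Since $k_t$ maximizes the index,
$$0\le e_t\le\frac{\overline a_{k_t}}{u_t}-\underline\Delta_{k_t}\le\frac V{u_t}.\tag{5}$$
In particular, Lemma 2(b) applies to all good epochs. Subtracting $f_{k_t}(u_t)$ in (5) gives
$$r_t\le\frac{\overline a_{k_t}-a_{k_t}}{u_t}+\min\Big\{\frac{a_{k_t}}{u_t},\Delta_{k_t}\Big\}.\tag{6}$$
Because $q_j\le1+j$, we have $\overline a_k-a_k\le y_j:=\min\{V,\kappa(\ell2^{-j/2})^\alpha\}$, and $\sum_jy_j\le\kappa\ln\ell$. By Lemma 2(c), the first terms in (6) add up to at most $\kappa K\ln\ell$.

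**Step 3. Cells with a positive gap.** The second term in (6) vanishes if $\Delta_{k_t}=0$. Fix $k$ with $\Delta_k>0$, and consider the allocation rounds $t\le T$ of good epochs in which $k_t=k$.

If the epoch satisfies $8w\omega_j\le\Delta_k$, then (4) and (5) give $u_t\le2V/\Delta_k$. The counts $u_t$ are distinct, so there are at most $2V/\Delta_k$ such rounds. Their second terms add up to at most $2V$.

Let $M_k$ be the number of remaining rounds, those with $8w\omega_j>\Delta_k$. Their second terms add up to zero if $a_k=0$, and otherwise to at most
$$\int_0^{M_k}\min\Big\{\frac{a_k}u,\Delta_k\Big\}\,du\le a_k+a_k\ln_+\frac{\Delta_kM_k}{a_k}\le V+1+a_k\ln(1+\Delta_kM_k).$$
Combining this with (3) and Steps 1 and 2, we obtain
$$\mathfrak R_T\le\sum_{k:\Delta_k>0}a_k\ln(1+\Delta_kM_k)+\kappa K\ln\ell+W.\tag{7}$$

**Step 4. A geometric sum.** For $g\ge0$, put $n=\min\{T/K,g^{-(d+2)}\}$ and $j_*=\log_2n$. We claim that
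$$\Phi(g):=\sum_{j:\ K2^j\le T,\ 8\omega_j>g}2^j\omega_j\le\kappa\,\ell^2q(j_*)^6\,n^{1-\alpha}.\tag{8}$$
Each term equals $\kappa_2(\ell q_j^3)^\alpha n^{1-\alpha}2^{(1-\alpha)(j-j_*)}$. We show that it is at most
$$\kappa\,\ell^2q_j^6\,n^{1-\alpha}\,2^{-|j-j_*|/2}.$$

For $j\le j_*$, this follows from $1-\alpha\ge1/2$. If some $j>j_*$ occurs in the sum, then $n<T/K$, so $g=n^{-\alpha}$. The condition $8\omega_j>g$ then yields $2^{j-j_*}\le\kappa\ell q_j^3$. Using this inequality twice, the term is at most
$$\kappa\ell q_j^3n^{1-\alpha}\le\kappa\ell^2q_j^6n^{1-\alpha}2^{-(j-j_*)}.$$

Finally, $q$ is 1-Lipschitz and at least $1$, so $q_j\le q(j_*)(1+|j-j_*|)$. Summing over $j$ proves (8).

**Step 5. Conclusion.** Epoch $j$ has $K2^j$ allocation rounds, all with $t\ge K2^j$. A round of this epoch that is counted in $M_k$ has $\Delta_k<8w\omega_j$, and it is counted for one cell only. Therefore
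$$\Delta_kM_k\le8Kw\,\Phi(\Delta_k/w),$$
and, under the hypothesis of (ii),
$$\sum_{k:\Delta_k>0}\Delta_kM_k\le8Kw\,\Phi(g).$$

For (i), suppose first that $n_k=T/K$. Then $\Delta_kM_k\le\Delta_kT=K\Delta_kn_k$. Otherwise $wn_k^{1-\alpha}=\Delta_kn_k$, and (8) gives $\Delta_kM_k\le\kappa\ell^2q(\log_2n_k)^6K\Delta_kn_k$. Insert these bounds in (7), and use $\ln(1+xy)\le\ln x+\ln(1+y)$ for $x\ge1$, $y\ge0$.

For (ii), the sum in (7) has at most $K-1$ terms. By concavity, it is at most
$$(K-1)A\ln\Big(1+\frac{8Kw\,\Phi(g)}{K-1}\Big).$$
We conclude by (8) in the same way. □

## C Minimax lower bound: Proof of Theorem 2

We may assume $\lambda>0$. In this section, distances are in the sup norm, and $\kappa'$ denotes constants that depend only on $m,D,d,A$.

**Step 1. A reference variance.** Choose a compact set $F\subset[5/8,3/4]^D$ whose covering numbers at radius $u\in(0,1]$ are within constant factors of $u^{-d}$. For $d>0$, take a product of $D$ self-similar sets, each with two pieces and ratio $2^{-D/d}$. For $d=0$, take a point. With $z=(1/4,\dots,1/4)$, define in the coordinates of each cube
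$$\rho_0(x)=A-r_0+\tfrac12\big(2r_0-\|x-z\|\big)_+-\tfrac12\big(2r_0-\operatorname{dist}(x,F)\big)_+.$$
The bumps have disjoint supports, which avoid the faces of the cubes. As $\mathcal X$ is convex, $\rho_0$ is $\frac12$-Lipschitz. In each cell its maximum is $A$, and its minimum $A-2r_0$ is attained on $F$.

If $4\varepsilon_h<r_0$, the two sets in (D) lie within distance $8\varepsilon_h$ of $z$ and of $F$ respectively. Nodes of depth $h$ are boxes with sides between $\gamma^h/2$ and $2\gamma^h$, so these sets meet $O(\gamma^{-dh})$ of them. At the other depths there are at most $(8/r_0)^D$ nodes per cell. Thus $\rho_0$ satisfies (D) with some $C_0(D,d,r_0)$.

**Step 2. Hidden dips.** Put $\epsilon=\min\{r_0,n^{-\alpha}\}$. Since $n\ge1$, we have $r_0n^{-\alpha}\le\epsilon\le n^{-\alpha}$. We also have $\epsilon\ge g$. In each cell, choose $M\ge\epsilon^{-d}/\kappa'$ points of $F$ at mutual distances at least $4\epsilon$. For such a point $y$ in cell $k$, let
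$$\rho_{k,y}(x)=\rho_0(x)-\big(\epsilon-\tfrac12\|x-y\|\big)_+.$$
This function is 1-Lipschitz, with values in $[5A/8,A]$. It differs from $\rho_0$ only on the open ball $B(y,2\epsilon)\subset R_k$, and these $KM$ balls are disjoint. Under $\rho_{k,y}$, every $a_l$ equals $A$, and $\Delta_l=\lambda\epsilon$ for all $l\ne k$.

On $R_k$ we have $\rho_{k,y}-\min\rho_{k,y}\ge\rho_0-\min\rho_0$ and $A-\rho_{k,y}\ge A-\rho_0$. So the sets in (D) can only shrink, and (D) still holds.

**Step 3. Distributions.** Put $\bar A=\min\{m/4,3A/2\}>A$ and $s=\sqrt{\bar A/m}\le1/2$. Given a function $\rho$, let $p=\rho(x)/\bar A$. Let the coordinates of $Y$ be independent, equal to $\frac12\pm s$ with probability $p/2$ each, and to $\frac12$ otherwise. The mean is constant, and the covariance is diagonal with trace $\rho(x)$. This defines a process $\nu_0$ and processes $\nu_{k,y}\in\mathcal M$.

Here $p\in[5/12,A/\bar A]$. For $p\ge1/3$, comparing Taylor coefficients gives $1-p+p\cosh u\le e^{pu^2/2}$. This is the sub-Gaussian condition of Maillard [2012]. The bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ for Bernoulli laws gives
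$$\mathrm{KL}\big(\nu_0(x),\nu_{k,y}(x)\big)\le\kappa'\epsilon^2\,\mathbb I\{x\in B(y,2\epsilon)\}.$$

**Step 4. Loss of the learner.** Let $\mathrm{TV}_t(k,y)$ be the total variation distance between the laws of the first $t$ points and samples under $\nu_0$ and under $\nu_{k,y}$. By the chain rule and the disjointness of the balls, the corresponding divergences sum over $(k,y)$ to at most $\kappa'\epsilon^2t$. The inequalities of Pinsker and Jensen give
$$\frac1{KM}\sum_{k,y}\mathrm{TV}_t(k,y)\le\kappa'\sqrt{\frac{\epsilon^2t}{KM}}\le\kappa'\sqrt{\frac t{Kn}}.$$

Let $\phi_k=(2-KN_k(t)/t)_+\in[0,2]$. Then $1/N_k(t)\ge K\phi_k/t$ and $\sum_k\phi_k\ge K$. Under $\nu_{k,y}$ we have $L(N(t))-b^*\ge A/N_k(t)$, and $\mathbb E_{k,y}\phi_k\ge\mathbb E_0\phi_k-2\,\mathrm{TV}_t(k,y)$. Consequently
$$\frac1{KM}\sum_{k,y}\mathbb E_{k,y}\big[L(N(t))-b^*\big]\ge\frac{KA}t\Big(1-\kappa'\sqrt{\frac t{Kn}}\Big).\tag{9}$$

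**Step 5. Optimal loss.** Let $u=\lceil A/(\lambda\epsilon)\rceil$. Under $\nu_{k,y}$, give $u$ samples to each cell other than $k$, and the rest to cell $k$. By (1), for $t\ge2Ku$,
$$L_t^*-b^*\le\frac A{t-Ku}\le\frac At+\frac{2AKu}{t^2}.\tag{10}$$

**Step 6. Summation.** Subtract (10) from (9), and sum over $2Ku\le t\le Kn$, recalling that $Kn\le T$. The two error terms sum to at most $\kappa'K$, and all other rounds have nonnegative regret. Thus
$$\sup_{\mathcal M}\mathbb E\,\mathfrak R_T\ge(K-1)A\ln_+\frac n{2u}-\kappa'K.$$
Finally, $u\le n^\alpha(\lambda+A/r_0)/\lambda$. The inequality $\ln_+(x/x')\ge\ln(1+x)-\ln(1+x')$ then gives
$$\ln_+\frac n{2u}\ge\ln(1+\lambda n^{1-\alpha})-\ln(1+2\lambda+2A/r_0).\qquad\square$$

## D Minimal smoothness: Proof of Theorem 3

### D.1 Summable oscillations

**Step 1. The algorithm.** Use the schedule of Algorithm 1 with $J=0$. In estimation phase $j$, observe every node of depth $h=\lfloor j/3\rfloor$ exactly $\lfloor s_j2^{-h-1}\rfloor$ times, and complete to $s_j$ samples per cell.

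Let $\hat a_k$ and $\hat a_k^-$ be the largest and smallest empirical means in cell $k$, or $0$ if there are none. Put $\hat b_k=\lambda|R_k|(\hat a_k-\hat a_k^-)$. In the allocation phase, maximize $\hat a_k/N_k(t)$ over the set
$$G_j=\Big\{k:\hat b_k\ge\max_l\hat b_l-\frac1{j+1}\Big\}.$$

**Step 2. Bad epochs.** Call epoch $j$ good if all its empirical means exist and are within $2^{-j/4}$ of their expectations. There are at most $K2^{j/3}$ means, each based on order $2^{2j/3}/j^2$ observations. By Hoeffding's inequality, epoch $j$ is bad with probability at most $q_j^{-4}$ for large $j$. By Lemma 2(a), the bad epochs have finite total expected cost, and so does any fixed finite set of epochs.

**Step 3. Good epochs.** In a good epoch, $\hat a_k$ and $\hat a_k^-$ have error at most $\omega_j:=o_{\lfloor j/3\rfloor}(\rho)+2^{-j/4}$. This sequence is nonincreasing and summable, so $j\omega_j\to0$.

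If $\rho\equiv0$, the regret is zero. Otherwise let $a_{\min}$ be the smallest positive $a_k$. Beyond a deterministic index, we have $\omega_j\le a_{\min}/2$ and $4w\omega_j\le1/(j+1)$, and both $2/(j+1)$ and $V/s_j$ are smaller than every positive gap.

Consider an allocation round of such a good epoch. Then $G_j=\{k:\Delta_k=0\}$, and $f_k(N_k(t))=0$ for $k\notin G_j$. So either $e_t=0$, or $e_t=a_l/N_l(t)$ for some $l\in G_j$ with $a_l\ge a_{\min}$. In the second case,
$$e_t\le\Big(1+\frac{2\omega_j}{a_{\min}}\Big)\frac{\hat a_l}{N_l(t)}\le\Big(1+\frac{2\omega_j}{a_{\min}}\Big)\frac{\hat a_{k_t}}{u_t}.$$
In both cases $e_t\le2V/u_t$ and $r_t\le(1+2V/a_{\min})\,\omega_j/u_t$. Parts (b) and (c) of Lemma 2 now give $\mathbb E\sum_tr_t<\infty$, and (3) concludes. □

### D.2 Non-summable oscillations

**Step 1. Heights.** For $i\ge1$, put $\theta_i=\min\{\zeta_{2^i},2^{-i}\}$ and $\beta_i=(\theta_i-\theta_{i+1})/16\ge0$. Then $\sum_i\beta_i\le1/32$. By Cauchy condensation $\sum_i2^i\zeta_{2^i}=\infty$, and hence $\sum_i2^i\theta_i=\infty$. Exchanging the order of summation gives $\sum_i2^i\theta_i\le32\sum_i2^i\beta_i$, so
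$$\sum_i2^i\beta_i=\infty.\tag{11}$$

**Step 2. A random process.** In each cell $k\in\{1,2\}$, draw a uniformly random infinite path below the left child and another below the right child. Let $U_{k,i}^+$ and $U_{k,i}^-$ be their nodes of depth $2^i$. Draw also $\sigma_1,\sigma_2,\dots$ uniformly in $\{1,2\}$. All these choices are independent. Define
$$\rho=\frac18+\sum_{i\ge1}\beta_i\Big(\mathbb I_{U^+_{\sigma_i,i}}-\mathbb I_{U^-_{3-\sigma_i,i}}\Big).$$
To realize this variance, let the first coordinate of $Y$ be $0$ or $1$ with probability $2\rho(x)$ each, and $\frac12$ otherwise. The other coordinates are constant.

On a node of depth $h$, the terms with $2^i\le h$ are constant, and every other term oscillates by at most $\beta_i$. Hence $o_h(\rho)\le\zeta_h$. Both cells have range $\sum_i\beta_i$, so both gaps are zero. Moreover $a_k=\frac18+\sum_{i:\sigma_i=k}\beta_i$, so $S=a_1+a_2$ is deterministic.

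**Step 3. Regret as an estimation error.** Put $\xi_t=|a_1-SN_1(t)/t|$. One of the two cells satisfies $a_k=SN_k(t)/t+\xi_t$, so $L(N(t))-b^*\ge(S+\xi_t)/t$. The allocation $\lceil(t-2)a_k/S\rceil$ uses at most $t$ samples, and shows that $L_t^*-b^*\le S/(t-2)$. Thus, for $t\ge3$,
$$L(N(t))-L_t^*\ge\frac{\xi_t}t-\frac{2S}{t(t-2)}.$$
It is therefore enough to show that $\sum_t\xi_t/t=\infty$ with probability at least $1/8$.

**Step 4. One scale.** Let $T_i=2^{2^{i-1}-1}$. Run the algorithm also on the process obtained by deleting from $\rho$ all terms of index at least $i$. Use the same internal randomness, and the same uniform variables to generate the samples.

Given the paths down to depth $2^{i-1}$, this second run is independent of their continuations. Each of its points therefore lies in one of the four nodes $U_{k,i}^\pm$ with probability at most $2^{-2^{i-1}}$. So the event $E_i$ that its first $T_i$ points avoid these nodes has probability at least $1/2$. On $E_i$, the two runs agree up to time $T_i$.

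Neither $E_i$ nor the second run depends on $\sigma_i$, whereas changing $\sigma_i$ moves $a_1$ by $\beta_i$. On $E_i$, the two values of $\xi_t$ that correspond to the two values of $\sigma_i$ thus sum to at least $\beta_i$. This gives
$$\mathbb E\min\{\xi_t,\beta_i\}\ge\beta_i/4\qquad\text{for }t\le T_i.$$

**Step 5. All scales.** For $I\ge3$, define
$$X_I=\sum_{i=3}^I\ \sum_{T_{i-1}<t\le T_i}\frac{\min\{\xi_t,\beta_i\}}t,\qquad B_I=\sum_{i=3}^I\ \sum_{T_{i-1}<t\le T_i}\frac{\beta_i}t.$$
The harmonic sum over the $i$-th block is at least $(2^{i-2}-1)\ln2$, so $B_I\to\infty$ by (11). Since $X_I\le B_I$ and $\mathbb EX_I\ge B_I/4$, we have $\mathbb P(X_I\ge B_I/8)\ge1/8$ for every $I$.

With probability at least $1/8$, these events occur infinitely often, and then $\sum_t\xi_t/t=\infty$. This probability is an average over the random process. By Fubini's theorem, it is at least $1/8$ for some fixed process. □
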